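# A Short Proof of the Information Rates of Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Vaart and Van Zanten (2011) bounded the quadratic risk of a Gaussian process (GP) posterior by the concentration function of the prior, for fixed and for random design. We derive both bounds from the risk formula for a single normal observation. For fixed design the formula is applied along the eigenvectors of the kernel matrix, and for random design it is applied to one extra data point. No tests, entropy estimates or concentration inequalities are needed, and the constants are explicit. The random design result comes out stronger than the original: the conditions on the smoothness of the prior, on the covariate density and on the size of the rate all disappear. As an illustration we obtain the rates for Matérn priors at every positive regularity.

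**Keywords:** Bayesian learning, Gaussian prior, posterior risk, concentration function, leave-one-out, Matérn kernel

## 1. Introduction

We begin by describing the model and the theorem to be proved, and then compare our argument with earlier ones.

### 1.1 Gaussian Process Regression

Let $\mathcal X$ be a compact metric space. The prior $\Pi$ is the law of a zero-mean GP on $\mathcal X$ with continuous sample paths and covariance kernel $K$. The data are
$$Y_j=f_0(X_j)+\xi_j,\qquad j=1,\dots,n,$$
where $f_0$ is a bounded measurable function, and the errors $\xi_j$ are independent $N(0,\sigma^2)$ variables, independent of the covariates. The posterior distribution is
$$d\Pi_n(f)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{j=1}^n\big(Y_j-f(X_j)\big)^2\Big)\,d\Pi(f).\tag{1}$$
In a *fixed design* the covariates are given points $x_1,\dots,x_n$. In a *random design* they are drawn independently from a distribution $G$.

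### 1.2 Quantifying Performance

Put $\|f\|_n^2=n^{-1}\sum_jf(x_j)^2$ and $\|f\|_2^2=\int f^2\,dG$. The posterior risks for the two designs are
$$R(x_{1:n})=\mathrm E_{f_0}\int\|f-f_0\|_n^2\,d\Pi_n(f),\qquad R_n(G)=\mathrm E_{f_0}\int\|f-f_0\|_2^2\,d\Pi_n(f).$$
They account for the spread of the posterior as well as its centre.

With $\mathbb H$ the reproducing kernel Hilbert space (RKHS) of $K$, the *concentration function* is
$$\phi_{f_0}(\varepsilon)=\inf_{h\in\mathbb H:\|h-f_0\|_\infty<\varepsilon}\|h\|_{\mathbb H}^2-\log\Pi\big(\|f\|_\infty<\varepsilon\big).\tag{2}$$
It determines the nonincreasing sequence
$$\varepsilon_n=\sup\{\varepsilon>0:\phi_{f_0}(\varepsilon)\ge n\varepsilon^2\},$$
which Van der Vaart and Van Zanten (2011) denote by $\psi_{f_0}^{-1}(n)$.

Their main result has two parts, in both of which $\sigma$ is treated as a constant. Their Theorem 1 states that $R(x_{1:n})\le C\varepsilon_n^2$, with $C$ independent of the prior, the design and $f_0$. Their Theorem 2 assumes that $G$ has a density on $[0,1]^d$ bounded away from zero and infinity, and that $\Pi(C^\alpha[0,1]^d)=1$ for some $\alpha>0$. It states that
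$$R_n(G)\le C\max\big\{\varepsilon_n^2,\ n\varepsilon_n^{(4\alpha+4d)/d}\big\},\tag{3}$$
with $C$ depending on the prior and the density. The maximum equals $\varepsilon_n^2$ when $\varepsilon_n\le n^{-d/(4\alpha+2d)}$.

### 1.3 Role of Conjugacy

The original proof follows the testing approach of Ghosal et al. (2000), which does not use that the posterior is Gaussian. For fixed design it constructs tests on shells around $f_0$ and bounds the marginal likelihood from below. It then invokes Borell's inequality, an estimate for shifted balls, and an entropy bound from Van der Vaart and Van Zanten (2008). For random design it adds a wavelet interpolation inequality, a tail bound for the Hölder norm, and Bernstein's inequality. The authors suggested that some regularity condition on the prior is needed in this second step.

Suzuki (2012) gave a simpler, PAC-Bayesian treatment of fixed design, and Bhattacharya et al. (2019) derived rates from prior mass alone. These arguments rely on raising the likelihood to a power smaller than one, so they do not cover (1).

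Yang et al. (2017) and Rosa (2025) do use the Gaussian form of the posterior. Rosa proves contraction in $L_2(G)$, also at regularities below $d/2$, for kernels with polynomially decaying eigenvalues and an embedding property. His proof uses the matrix Bernstein inequality and existing rates for kernel ridge regression. It does not give the bound by $\varepsilon_n^2$ for a general prior.

Closest to our argument are the leave-one-out analyses of ridge regression by Zhang (2003) and Mourtada and Rosasco (2022). The idea of adding an observation and using exchangeability comes from this literature, and the factor $(1+\kappa/\sigma^2)^2$ of our Theorem 2 appears in Theorem 1 of Mourtada and Rosasco. In the present language their theorem concerns the posterior mean for $f_0\in\mathbb H$. They treat bias and variance separately, by rank-one matrix updates and operator convexity, and express the bound through the covariance operator of the covariates.

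Our fixed design ingredients are also known individually. The bias-variance formula for ridge regression is standard (see Avron et al., 2017, Section 3.1). Seeger et al. (2008) use an RKHS norm plus a log-determinant to bound averaged prediction errors. Comparing a small ball probability with a Laplace transform is a classical device (see Li and Shao, 2001).

### 1.4 Contributions

Our first contribution is a proof of both parts of the theorem from one scalar identity, Lemma 4. For fixed design, the bias and variance terms are bounded directly by the two terms of (2). For random design, we apply the leave-one-out idea to the whole posterior risk, which reduces it to an inequality between real numbers. The complete proof is in Sections 4.1 and 4.2. Apart from elementary facts about normal distributions, it uses only the diagonalization of a symmetric matrix and the inequalities of Bessel and Cauchy-Schwarz.

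Secondly, the proof replaces (3) by $R_n(G)\le C\varepsilon_n^2$, for every continuous GP prior and every $G$, with $C$ independent of $G$.

Thirdly, we recover and extend the Matérn rates of Van der Vaart and Van Zanten (2011) without using their lemmas. We do not revisit their calculations for the squared exponential kernel.

### 1.5 Notations and Definitions

The RKHS $\mathbb H$ contains the functions $K(x,\cdot)$ and satisfies $h(x)=\langle h,K(x,\cdot)\rangle_{\mathbb H}$ for $h\in\mathbb H$. The Hölder space $C^\beta$ consists of the functions with bounded derivatives up to order $k=\lceil\beta\rceil-1$, those of order $k$ being Hölder continuous with exponent $\beta-k$. We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

We write $\kappa=\sup_xK(x,x)$. This number is finite. Indeed, the sample paths are bounded, so $\Pi(\|f\|_\infty\le M)\ge1/2$ for some $M$. Then $1/2\le\Pi(|f(x)|\le M)\le2M/\sqrt{2\pi K(x,x)}$ whenever $K(x,x)>0$.

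## 2. General Results

This section states the two risk bounds, which hold for every $n\ge1$. They are proved in Section 4.

### 2.1 Fixed Design

The design points are arbitrary and may coincide.

**Theorem 1** *For every $\varepsilon>0$,*
$$R(x_{1:n})\le3\varepsilon^2+\frac{4\sigma^2}{n}\phi_{f_0}(\varepsilon).\tag{4}$$
*Consequently $R(x_{1:n})\le(3+4\sigma^2)\,\varepsilon_n^2$.*

For unit noise variance, the case written out in the original proof, the constant is 7. That proof also yields higher moments and exponential tails. Section 4.4 recovers these, and shows that the prior may have a nonzero mean.

### 2.2 Random Design

Up to a constant, the random design risk equals the average fixed design risk for a sample with one more point.

**Theorem 2** *Let $G$ be any Borel probability measure on $\mathcal X$, and let $X_1,\dots,X_{n+1}$ be independent with law $G$. Then*
$$\mathrm ER(X_{1:n+1})\le R_n(G)\le\Big(1+\frac\kappa{\sigma^2}\Big)^2\,\mathrm ER(X_{1:n+1}).\tag{5}$$
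*Consequently $R_n(G)\le(1+\kappa/\sigma^2)^2(3+4\sigma^2)\,\varepsilon_n^2$.*

The maximum in (3) is at least $\varepsilon_n^2$, so Theorem 2 contains both cases of the original random design theorem.

## 3. Results for Matérn Priors

The Matérn prior of regularity $\alpha>0$ on $[0,1]^d$ has kernel
$$K(x,y)=\int_{\mathbb R^d}e^{i\omega^T(x-y)}m(\omega)\,d\omega,\qquad m(\omega)=c\,(1+\|\omega\|^2)^{-\alpha-d/2},$$
for a constant $c>0$.

**Theorem 3** *Let $\alpha,\beta>0$ and $f_0\in C^\beta[0,1]^d$. For the Matérn prior, both $R(x_{1:n})$ and $R_n(G)$ are at most $Cn^{-2\min(\alpha,\beta)/(2\alpha+d)}$, where $C$ does not depend on $n$, the design points or $G$.*

Theorem 5 of Van der Vaart and Van Zanten (2011) gives this rate under two further conditions: that $f_0$ also lies in the Sobolev space of order $\beta$, and, for random design, that $\min(\alpha,\beta)>d/2$. Rosa (2025, Corollary 1.1) already removed the second condition for contraction in probability, for bounded Sobolev functions on smooth domains and covariate densities bounded away from zero and infinity.

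## 4. Proofs

Dividing $Y_j$, $f$ and $f_0$ by $\sigma$ divides both risks and the kernel by $\sigma^2$, and turns the concentration function into $\varepsilon\mapsto\phi_{f_0}(\sigma\varepsilon)$. It therefore suffices to prove (4), (5) and Theorem 3 for $\sigma=1$.

**Lemma 4** *Give $w\in\mathbb R$ the prior $N(\mu,v)$, with $v\ge0$, and the likelihood $e^{-(Z-w)^2/2}$. If $Z\sim N(\theta,1)$, then the posterior expectation of $(w-\theta)^2$ has mean $r(\mu-\theta,v)$, where*
$$r(b,v)=\frac{b^2+v+2v^2}{(1+v)^2}.\tag{6}$$

**Proof** Put $b=\mu-\theta$. Under the posterior, $w-\theta$ is normal with mean $(b+v(Z-\theta))/(1+v)$ and variance $v/(1+v)$. The square of this mean has expectation $(b^2+v^2)/(1+v)^2$. Adding the variance gives (6). ∎

### 4.1 Proof of Theorem 1

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of the matrix $(K(x_j,x_k))_{j,k}$, with eigenvalues $\lambda_i\ge0$. Define
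$$L_if=\sum_ju_{ij}f(x_j),\qquad Z_i=\sum_ju_{ij}Y_j,$$
so that $\sum_i(L_if)^2=n\|f\|_n^2$.

Under the prior the $L_if$ are independent $N(0,\lambda_i)$ variables, and the likelihood is $\prod_ie^{-(Z_i-L_if)^2/2}$. Under $f_0$ we have $Z_i\sim N(L_if_0,1)$. Lemma 4 thus applies to each coordinate. Since $r(b,v)\le(b^2+2v)/(1+v)$, it gives
$$nR(x_{1:n})\le Q(f_0)+2N,\qquad\text{where}\quad Q(g)=\sum_i\frac{(L_ig)^2}{1+\lambda_i},\quad N=\sum_i\frac{\lambda_i}{1+\lambda_i}.\tag{7}$$

We first bound $Q$. For $h\in\mathbb H$ we have $L_ih=\langle h,k_i\rangle_{\mathbb H}$, where the functions $k_i=\sum_ju_{ij}K(x_j,\cdot)$ are orthogonal in $\mathbb H$ with squared norms $\lambda_i$. By Bessel's inequality we can write $L_ih=\sqrt{\lambda_i}\,c_i$ with $\sum_ic_i^2\le\|h\|_{\mathbb H}^2$, taking $c_i=0$ if $\lambda_i=0$. For any function $g$, Cauchy-Schwarz gives
$$(L_ig)^2=\big(L_i(g-h)+\sqrt{\lambda_i}\,c_i\big)^2\le(1+\lambda_i)\big((L_i(g-h))^2+c_i^2\big).$$
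Hence
$$Q(g)\le n\|g-h\|_n^2+\|h\|_{\mathbb H}^2.\tag{8}$$

Next we bound $N$. Since $\lambda/(1+\lambda)\le\log(1+\lambda)$,
$$e^{-N/2}\ge\prod_i(1+\lambda_i)^{-1/2}=\int e^{-n\|f\|_n^2/2}\,d\Pi(f)\ge e^{-n\varepsilon^2/2}\,\Pi\big(\|f\|_\infty<\varepsilon\big).\tag{9}$$

For every $h\in\mathbb H$ with $\|h-f_0\|_\infty<\varepsilon$, the bounds (7), (8) and (9) combine to
$$nR(x_{1:n})\le3n\varepsilon^2+\|h\|_{\mathbb H}^2-4\log\Pi\big(\|f\|_\infty<\varepsilon\big).$$
Taking the infimum over $h$ proves (4).

Finally, for general $\sigma$, every $\varepsilon>\varepsilon_n$ satisfies $\phi_{f_0}(\varepsilon)<n\varepsilon^2$, so (4) gives $R(x_{1:n})\le(3+4\sigma^2)\varepsilon^2$. Let $\varepsilon\downarrow\varepsilon_n$. ∎

### 4.2 Proof of Theorem 2

Draw one more observation $(X_{n+1},Y_{n+1})$, and condition on $X_{1:n+1}$ and $Y_{1:n}$. Put $w=f(X_{n+1})$ and $\theta=f_0(X_{n+1})$. Under $\Pi_n$ the variable $w$ is normal, say $N(\theta+b,v)$. Here $v\le\kappa$, because conditioning in a normal vector does not increase variances. As $X_{n+1}$ has law $G$ and is independent of the first $n$ observations,
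$$R_n(G)=\mathrm E(b^2+v).$$

The posterior $\Pi_{n+1}$ arises from $\Pi_n$ by reweighting with $e^{-(Y_{n+1}-w)^2/2}$, and conditionally $Y_{n+1}\sim N(\theta,1)$. Lemma 4 therefore gives the first equality in
$$\mathrm E\,r(b,v)=\mathrm E\int(f-f_0)^2(X_{n+1})\,d\Pi_{n+1}(f)=\mathrm ER(X_{1:n+1}).$$
For the second, note that $\Pi_{n+1}$ is symmetric in the $n+1$ independent, identically distributed observations. So the middle expression is unchanged if we evaluate at any $X_j$ in place of $X_{n+1}$, and we may average over $j$.

By (6) and $v\le\kappa$,
$$r(b,v)\le b^2+v\le(1+\kappa)^2\,r(b,v).$$
Taking expectations proves (5). The last assertion follows from Theorem 1 and $\varepsilon_{n+1}\le\varepsilon_n$. ∎

### 4.3 Proof for Section 3

By (5) it suffices to treat fixed design, uniformly in the design points. Put $\gamma=\min(\alpha,\beta)$ and $T=n^{1/(2\alpha+d)}$. By (7) we must show that $N$ and $Q(f_0)$ are $\lesssim nT^{-2\gamma}$, where $\lesssim$ hides constants independent of $n$ and the design.

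We use the spectral description of the RKHS (Van der Vaart and Van Zanten, 2009, Lemma 4.1). If $a$ is a complex function with $\int|a|^2/m<\infty$, then $h(x)=\operatorname{Re}\int e^{i\omega^Tx}a(\omega)\,d\omega$, restricted to the cube, belongs to $\mathbb H$, and
$$\|h\|_{\mathbb H}^2\le\int|a|^2/m.\tag{10}$$
Fourier transforms are normalized by $g(x)=\int e^{i\omega^Tx}\hat g(\omega)\,d\omega$.

*The term $N$.* The required bound is known (Janz et al., 2026, Corollary 7). We derive it by integrating over frequencies, a method used by Avron et al. (2017). Let $c_\omega(x)=\cos\omega^Tx$ and $s_\omega(x)=\sin\omega^Tx$. Then $\lambda_i=\int\big((L_ic_\omega)^2+(L_is_\omega)^2\big)m(\omega)\,d\omega$, and hence
$$N=\int\big(Q(c_\omega)+Q(s_\omega)\big)\,m(\omega)\,d\omega.$$

Fix a smooth, compactly supported function $\chi$ equal to 1 on the cube. On the cube, $e^{i\omega^Tx}=\int e^{i\eta^Tx}\hat\chi(\eta-\omega)\,d\eta$. From (10) and $1+\|\eta+\omega\|^2\le2(1+\|\eta\|^2)(1+\|\omega\|^2)$ we get
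$$\|c_\omega\|_{\mathbb H}^2+\|s_\omega\|_{\mathbb H}^2\le2\int\frac{|\hat\chi(\eta)|^2}{m(\eta+\omega)}\,d\eta\lesssim\frac1{m(\omega)}.$$
Applying (8) with $h=0$ and with $h=g$ shows that $Q(c_\omega)+Q(s_\omega)\lesssim\min\{n,1/m(\omega)\}$. Splitting the integral at $\|\omega\|=T$ yields
$$N\lesssim T^d+nT^{-2\alpha}=2nT^{-2\alpha}\le2nT^{-2\gamma}.$$

*The term $Q(f_0)$.* We use the usual approximation by higher order kernels. By Whitney's extension theorem (Stein, 1970, Chapter VI) and multiplication by $\chi$, the function $f_0$ is the restriction of a compactly supported $F\in C^\gamma(\mathbb R^d)$. Let $p$ be a real Schwartz function such that $\hat p$ is supported in the unit ball and equals $(2\pi)^{-d}$ near 0. Then $\int p=1$, and all other moments of $p$ vanish. For $j\ge0$ set $h_j(x)=\int F(x+2^{-j}y)p(y)\,dy$.

Let $\Delta(x,z)$ be $F(x+z)$ minus its Taylor polynomial at $x$ of degree $\lceil\gamma\rceil-1$. Then
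$$h_j(x)-F(x)=\int\Delta(x,2^{-j}y)\,p(y)\,dy.$$
We have $|\Delta(x,z)|\lesssim\|z\|^\gamma$, and $\Delta(x,z)=0$ unless $x$ or $x+z$ lies in the support of $F$. By Minkowski's inequality, $h_j-F$ therefore has norm $\lesssim2^{-j\gamma}$, both uniformly and in $L_2(\mathbb R^d)$.

Since $\hat h_j$ vanishes outside the ball of radius $2^j$, inequality (10) and Plancherel's identity give $\|h_0\|_{\mathbb H}\lesssim1$ and $\|h_j-h_{j-1}\|_{\mathbb H}\lesssim2^{j(\alpha+d/2-\gamma)}$. The exponent is positive, so summation gives $\|h_J\|_{\mathbb H}\lesssim2^{J(\alpha+d/2-\gamma)}$. Choose $J$ with $T\le2^J<2T$. Then (8) with $h=h_J$ yields
$$Q(f_0)\lesssim nT^{-2\gamma}+T^{2\alpha+d-2\gamma}=2nT^{-2\gamma}.\qquad∎$$

### 4.4 Miscellaneous Results

We close with two complements to Theorem 1, neither of which was used above. Both rest on the following formula, valid for $D\sim N(a,s)$ and $2ts<1$:
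$$\log\mathrm Ee^{tD^2}=\frac{ta^2}{1-2ts}-\frac12\log(1-2ts).\tag{11}$$

**Proposition 5** *Write $R=R(x_{1:n})$. For all $z,l>0$, and a constant $C_l$ depending only on $l$,*
$$\mathrm E_{f_0}\Pi_n\Big(\|f-f_0\|_n^2>2R+\frac{8\sigma^2z}n\Big)\le e^{-z},\qquad\mathrm E_{f_0}\int\|f-f_0\|_n^l\,d\Pi_n(f)\le C_lR^{l/2}.$$

**Proof** We may assume that $\sigma=1$ and $R>0$. Draw the data under $f_0$, and then draw $f$ from the posterior. By Section 4.1 and the proof of Lemma 4, the variables $D_i=L_i(f-f_0)$ are independent and normal, with $\sum_i\mathrm ED_i^2=nR$. Their variances are $s_i=r(0,\lambda_i)\le\min(2,nR)$.

If $t\ge0$ and $ts\le1/4$, then the right side of (11) is at most $2t(a^2+s)$. Hence
$$\mathrm Ee^{tn\|f-f_0\|_n^2}\le e^{2tnR}\qquad\text{for }t=\frac18\text{ and for }t=\frac1{4nR}.$$
The first choice and Markov's inequality give the tail bound. The second gives the moment bound, because $y^{l/2}e^{-y/4}$ is bounded on $[0,\infty)$. ∎

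**Proposition 6** *If the prior has a nonzero mean function $\mu$, then Theorem 1 holds with 3 replaced by 4.*

**Proof** Take $\sigma=1$. Inequality (7) now holds with $Q(f_0-\mu)\le2Q(f_0)+2Q(\mu)$ in place of $Q(f_0)$. By (11) with $t=-1/2$,
$$Q(\mu)+N\le-2\log\int e^{-n\|f\|_n^2/2}\,d\Pi(f)\le n\varepsilon^2-2\log\Pi\big(\|f\|_\infty<\varepsilon\big).$$
Together with (8) this gives $nR(x_{1:n})\le4n\varepsilon^2+4\phi_{f_0}(\varepsilon)$. ∎
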